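# Gaussian Shifts Are Nearly Least Favourable: Design and Regret for Semiparametric Bandits with Convex Shift Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semiparametric bandit, each reward is a linear term plus a shift common to all arms. Existing guarantees use only a bound on the size of the shift. We determine what is achievable when the shift sequence is fixed in advance and lies in an *arbitrary* known symmetric convex set. Up to logarithmic factors, such a shift is exactly as harmful as the worst Gaussian process that fits inside the set. For one treatment effect, this holds under any constraints on the design and loses a single factor $O(\log T)$. For bandits, it gives one formula for the minimax regret of every time-homogeneous class at every switching cost, along with PAC and best arm identification guarantees. The optimal rates can require nonlinear estimators. The proofs rest on a structure theorem: any distribution on a convex set becomes nearly Gaussian along every subspace after adding one Gaussian vector that fits in a logarithmic dilate of the set.

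## 1 Introduction

Optimal design is well understood in linear bandits, where a G-optimal design followed by least squares is minimax optimal up to logarithms (Lattimore and Szepesvári, 2020). The semiparametric model (Greenewald et al., 2017; Krishnamurthy et al., 2018) adds an unknown shift $\nu_t$:
$$r_t=x_{a_t}^\top\theta^\star+\nu_t+\eta_t .$$
Kim, Kim and Oh (2025) brought experimental design to this model. They draw arms independently from a suitable distribution and apply orthogonalized regression. With $K$ arms in $\mathbb R^d$ and $|\nu_t|\le1$, their regret is $\tilde{\mathcal O}(\sqrt{dT\log K})$.

The shift matters most when it is much larger than the differences between arms. If $|\nu_t|\le B$, rescaling gives regret of order $B\sqrt{dT}$, which cannot be improved when nothing else is known. However, large shifts usually have structure. They may be seasonal with unknown periods, consist of rare spikes, or move demand from one day to another. The design may also be constrained, for example because changing arms is expensive. This leads to two questions:

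- *Given what is known about the shift, what are the optimal estimation error and regret?*
- *Does one principle produce a near-optimal design and estimator for every kind of shift?*

We answer both when the shift sequence is fixed in advance and lies in a symmetric convex set $\mathcal N$. One first finds the Gaussian process fitting in $\mathcal N$ that makes classical G-optimal design hardest. Up to logarithms, the value of that Gaussian problem is the value of the adversarial one.

### 1.1 Our Contributions

1. **A structure theorem for shifts.** Every distribution on $\mathcal N$ has a *Gaussian envelope* that works for all designs at once (Theorem 1).
2. **Minimax design for every convex class.** For one treatment effect and any set of permitted assignments, the Gaussian design value equals the minimax error within $O(\log T)$ (Theorems 2 and 3).
3. **Minimax regret for every time-homogeneous convex class.** We identify a quantity $\Psi_d$ such that regret $\tilde{\mathcal O}(\Psi_d\sqrt{\log K})$ is attainable for all features, and $\tilde\Omega(\Psi_d)$ is unavoidable with $d$ arms (Theorems 4 and 5). Switching costs are allowed.
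4. **PAC and best arm identification (BAI).** The same algorithm has these guarantees, with a matching PAC lower bound (Theorem 6).
5. **Explicit rates.** Depending on its structure, a shift of size $B$ adds $B\sqrt{dT}$, $Bd$, $B\sqrt d$ or $(dB^2)^{1/3}$ to the regret (Corollary 7).

### 1.2 Related Work

**Semiparametric Bandits.** The closest work is Kim, Kim and Oh (2025), from which we take the anchor arm and the use of phased elimination. Kim (2026) obtained instance-dependent BAI bounds for bounded shifts, and Zierahn et al. (2026) study BAI with shifting means. These works let the shift react to past play, which we do not. With switching costs, Dekel et al. (2014) proved a $\tilde\Omega(T^{2/3})$ lower bound using a multi-scale Gaussian shift; see also Amir et al. (2022) and Gan (2026). Our results show that Gaussian constructions give nearly tight lower bounds for every class we consider.

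**Minimax Estimation and Design.** For a *fixed* design, Donoho (1994) showed that affine estimators of a linear functional are nearly minimax over every convex class. Minimax *randomized* designs have mainly been studied for given linear estimators (Wu, 1981; Kallus, 2018; Harshaw et al., 2024). Once the design is randomized, linear estimators can lose polynomial factors. To our knowledge, Theorem 3 is the first counterpart of Donoho's theorem that optimizes over both randomized designs and all estimators.

**Extremality of Gaussian Noise.** Gaussian noise is least favourable for communication under covariance constraints (Diggavi and Cover, 2001). A general convex constraint is not a covariance constraint. Closer in spirit are the near-optimality of Gaussian mechanisms in differential privacy (Nikolov et al., 2013) and the Gaussian characterization of vector balancing (Dadush et al., 2018), which also uses K-convexity. Decomposing a measure through a Gaussian channel is an idea from Eldan (2020) and El Alaoui and Montanari (2022).

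### 1.3 Notations

We write $\lesssim$ and $\asymp$ to hide absolute constants. The symbols $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ also hide logarithms of $d$, $T$ and $1/\delta$, but not of $K$. The identity matrix is $\mathbf I$, the all-ones vector is $\mathbf 1$, and $P_V$ is the orthogonal projection onto $V$. Mutual information is $\mathrm{MI}$, and $G$ is a standard Gaussian vector.

A *class* is a nonempty compact convex set $\mathcal N=-\mathcal N\subset\mathbb R^n$, with gauge $\|\nu\|_{\mathcal N}=\inf\{c\ge0:\nu\in c\mathcal N\}$. No hidden factor depends on its diameter. Finally, $\kappa_n=C_0\log(en)\ge1$ is the constant in Pisier's theorem (Lemma 12).

## 2 Preliminaries

### 2.1 Problem Setup

The arms have features $x_1,\dots,x_K\in\mathbb R^d$ with $|x_a^\top\theta^\star|\le1$, and the horizon is $T\ge2$. The sequence $\nu=(\nu_1,\dots,\nu_T)$ is fixed before play and lies in a known class $\mathcal N\subset\mathbb R^T$.

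The variables $\eta_t$ are independent, with mean zero and variance at most one. They are attached to rounds rather than arms and are independent of the learner's randomization. Upper bounds hold for all such noise, and lower bounds hold already for $\eta_t\sim N(0,1)$.

For a switching cost $\lambda\ge0$, define
$$\mathrm{Reg}_\lambda(T)=\sum_{t\le T}\big(\max_a x_a^\top\theta^\star-x_{a_t}^\top\theta^\star\big)+\lambda\,\#\{2\le t\le T:a_t\ne a_{t-1}\}.$$
Ordinary regret is the case $\lambda=0$. The gap between the two best arms is $\Delta_\star$.

Let $\mathcal N_t$ be the projection of $\mathcal N$ onto the first $t$ coordinates. The following assumption is used only for the bandit results of Section 5.

**Assumption 1 (Time homogeneity).** We have $\mathbf 1\in\mathcal N$, and any $t$ consecutive coordinates of any $\nu\in\mathcal N$ form an element of $\mathcal N_t$.

### 2.2 Designs and Decoders

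An experiment with $n$ rounds and $m$ *slots* is a matrix $D\in\mathbb R^{n\times m}$. It produces
$$y=D\vartheta+\nu+\eta .$$
In a bandit, column $j$ marks the rounds given to one arm, all unmarked rounds go to an anchor arm, and $\vartheta_j$ is the difference between the two means.

A *decoder* is a possibly randomized estimator $\hat\vartheta(y)$. It is *equivariant* if $\hat\vartheta(y+Dh)=\hat\vartheta(y)+h$ for all $h$ and every value of its random seed. The error of an equivariant decoder does not depend on which arms occupy the slots.

## 3 Experimental Design through Gaussian Shifts

### 3.1 Key Quantity

**Definition 1 (Gaussians that fit).** The set $\mathcal G(\mathcal N)$ consists of the matrices $\Gamma\succeq0$ for which $Z\sim N(0,\Gamma)$ satisfies $\mathbb E\|Z\|_{\mathcal N}^2\le1$.

**Definition 2 (Gaussian design value).** For a finite family $\mathcal D$ of $n\times m$ matrices, let
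$$v(D,\Sigma)=\max_{j\le m}\ \min_{w:\,D^\top w=e_j}\sqrt{w^\top\Sigma w},\qquad 
\gamma(\mathcal D,\mathcal N)=\sup_{\Gamma\in\mathcal G(\mathcal N)}\ \min_{D\in\mathcal D}\,v(D,\mathbf I+\Gamma),$$
where an empty minimum is $\infty$.

When $D$ has full column rank, $v(D,\Sigma)^2$ is the largest diagonal entry of $(D^\top\Sigma^{-1}D)^{-1}$. Thus $\gamma$ is the standard error achieved by an experimenter who is told $\Gamma$, picks the best design, and uses generalized least squares.

### 3.2 Main Challenges

The real shift need not resemble a Gaussian, and matching its covariance does not work. For example, the uniform law on the vertices of $\{\|\nu\|_1\le n\}$ has covariance $n\mathbf I$. A Gaussian with that covariance exceeds the set by a factor of order $\sqrt n$.

For the same class, every nonadaptive design with a linear estimator has error $\Omega(1/\log n)$, whereas $\gamma\lesssim\sqrt{\log n/n}$ (Appendix C). We therefore need a Gaussian that covers only the part of the shift that cannot be recovered from the data. It must also be chosen before the design.

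### 3.3 The Gaussian Envelope

**Theorem 1 (Gaussian envelope).** Let $\mathcal N\subset\mathbb R^n$ be a class and $\alpha\in(0,1]$. Let $\xi=\nu+\eta$, where $(\nu,\eta)$ is any random pair with $\nu\in\mathcal N$ and $\mathbb E\eta\eta^\top\preceq\mathbf I$. There are $\Gamma\in\mathcal G(\mathcal N)$ and $\Sigma$ with
$$\mathbf I\preceq\Sigma\preceq3(\kappa_n/\alpha)^2(\mathbf I+\Gamma)$$
such that $Y=\xi+Z$, with independent $Z\sim N(0,\Sigma)$, satisfies
$$\mathrm{MI}(\xi;Y)-\mathrm{MI}(\xi;P_{V^\perp}Y)\le\alpha\dim V\qquad\text{for every subspace }V\subset\mathbb R^n .$$

**Discussion of Theorem 1.** Take $V$ to be the column space of a design. The component $P_{V^\perp}Y$ is unaffected by $\vartheta$, so the learner can observe it. The theorem says that, given this component, the rest of $Y$ is close to a known offset plus Gaussian noise. The proof is in Appendix A.

## 4 Analysis of Estimation Error

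### 4.1 A Design and Decoder for Every Class

**Theorem 2 (Estimation error).** Let $\mathcal D$ be a finite family of $n\times m$ matrices with $\gamma=\gamma(\mathcal D,\mathcal N)<\infty$, and let $\delta\in(0,1)$. There is a random pair $(D,\hat\vartheta)$, where $D$ consists of $\lceil m/2\rceil$ columns of a member of $\mathcal D$ and $\hat\vartheta$ is equivariant, such that
$$\mathbb P\big(|\hat\vartheta_j-\vartheta_j|>40\,\kappa_n\gamma/\delta\big)\le\delta .$$
This holds for every slot $j$, every $\vartheta$, every $\nu\in\mathcal N$, and every noise vector that is independent of the pair and has $\mathbb E\eta\eta^\top\preceq\mathbf I$.

**Discussion of Theorem 2.** One randomized design works against all shifts in the class, and the loss does not grow with the number of slots. The decoder is generalized least squares with a nonlinear correction. The correction is computed from the residuals after Gaussian noise has deliberately been added to them. The proof is in Appendix B.

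### 4.2 Warm-up: One Treatment Effect

Let $\mathcal D\subset\{0,1\}^n$ be any nonempty set of permitted assignments. A procedure may choose each assignment from past outcomes, provided the whole sequence lies in $\mathcal D$. Let $e^\star(\mathcal D,\mathcal N)$ be the infimum of $\varepsilon$ for which some procedure has $\mathbb P(|\hat\vartheta-\vartheta|>\varepsilon)\le1/4$ for all $\vartheta\in\mathbb R$, all $\nu\in\mathcal N$ and all admissible noise.

**Theorem 3 (Minimax design).** For every $\mathcal D$ and every class $\mathcal N$,
$$\tfrac1{100}\,\gamma(\mathcal D,\mathcal N)\le e^\star(\mathcal D,\mathcal N)\le160\,\kappa_n\,\gamma(\mathcal D,\mathcal N).$$

**Discussion of Theorem 3.** The family $\mathcal D$ can encode a switching budget, cluster randomization, limited exposure, or an irreversible staggered rollout. The upper bound uses a nonadaptive design, so adaptivity gains at most a factor $O(\log n)$. Some logarithm is necessary: $e^\star/\gamma$ can be as large as a constant times $\sqrt{\log n}$. The proofs are in Appendix C.

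## 5 Main Algorithm with Low Regret, PAC and BAI Properties

Assumption 1 holds throughout this section. A *run* of a matrix is a maximal stretch of identical consecutive rows. Let $\mathcal D_m(t,s)$ be the set of matrices in $\{0,1\}^{t\times m}$ with at most one 1 per row and at most $s\ge1$ runs. Put
$$\gamma_m(t,s)=\gamma(\mathcal D_m(t,s),\mathcal N_t),\qquad\gamma_m(t)=\gamma_m(t,t),$$
$$\mathrm{Cost}_m(\varepsilon)=\min\Big\{\varepsilon T,\ \min_{s\le t\le T:\ \gamma_m(t,s)\le\varepsilon}(\varepsilon t+\lambda s)\Big\},\qquad
\Psi_m=\sup_{0<\varepsilon\le1}\mathrm{Cost}_m(\varepsilon).$$
The two terms in the cost correspond to tolerating gaps of size $\varepsilon$ and to paying for an experiment that resolves them. When $\lambda=0$, we have $\Psi_m\asymp\max_{t\le T}t\min\{1,\gamma_m(t)\}$ (Lemma 8).

### 5.1 Proposed Algorithm

**Algorithm 1: `EGE` (Elimination with Gaussian Envelopes).** Start with $\mathcal A_1=[K]$. In phase $\ell=1,2,\dots$, set
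$$\varepsilon_\ell=2^{-\ell},\qquad\delta_\ell=\frac{\delta}{\ell(\ell+1)},\qquad\Lambda_\ell=2000\,\kappa_T\sqrt{\log(4K/\delta_\ell)},$$
and let $R_\ell$ be the least odd integer at least $8\log(8d/\delta_\ell)$.

1. If $|\mathcal A_\ell|=1$, or if no pair $(t,s)$ attains $\mathrm{Cost}_{8d}(\varepsilon_\ell/\Lambda_\ell)$, play one arm of $\mathcal A_\ell$ until the end. Otherwise, let $(t_\ell,s_\ell)$ attain it.
2. Choose an anchor $a_0\in\mathcal A_\ell$. By Lemma 15, choose $i_1,\dots,i_{2d}\in\mathcal A_\ell$ so that every $a\in\mathcal A_\ell$ has a representation
$$x_a-x_{a_0}=\textstyle\sum_jc_j(a)(x_{i_j}-x_{a_0}),\qquad\|c(a)\|_2\le1 .$$
3. Label $4d$ slots by $(j,\pm)$. Draw independent uniform signs $\chi_j$. Put arm $i_j$ in slot $(j,\chi_j)$ and the anchor in slot $(j,-\chi_j)$.
4. Run $R_\ell$ consecutive blocks of length $t_\ell$. In each, use an independent pair from Theorem 2, applied to $\mathcal D_{8d}(t_\ell,s_\ell)$ and $2\mathcal N_{t_\ell}$ with failure probability $1/4$. Play the anchor outside the slots.
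5. Let $\bar\vartheta_{j,\pm}$ be the median of a slot's estimates over the blocks. Set
$$\hat\mu_a=\textstyle\sum_jc_j(a)\,\chi_j\,(\bar\vartheta_{j,+}-\bar\vartheta_{j,-}).$$
6. Set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\hat\mu_a\ge\max_{b\in\mathcal A_\ell}\hat\mu_b-\varepsilon_\ell\}$.

### 5.2 Regret Analysis

**Theorem 4 (Regret of `EGE`).** Let $L=\lceil\log_2\min\{T,4/\Delta_\star\}\rceil$. With probability at least $1-\delta$,
$$\mathrm{Reg}_\lambda(T)\le64\sum_{\ell\le L}R_\ell\Lambda_\ell\,\mathrm{Cost}_d(\varepsilon_\ell/\Lambda_\ell)
\lesssim\Psi_d\,\log^2T\,\log\frac{dT}\delta\,\sqrt{\log\frac{KT}\delta}.$$

**Theorem 5 (Matching lower bound).** Let the features be the standard basis of $\mathbb R^d$, with $d\ge2$. For every algorithm, there are $\theta^\star\in[-1,1]^d$ and $\nu\in\mathcal N$ such that, with probability at least $1/3$,
$$\mathrm{Reg}_\lambda(T)\gtrsim\Psi_d/\log^{3/2}(ed).$$

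**Discussion of Theorems 4 and 5.** For every time-homogeneous class and every switching cost, the minimax expected regret of the $d$-armed semiparametric bandit is $\tilde\Theta(\Psi_d)$. The same holds for the worst feature set with at most polynomially many arms in $\mathbb R^d$. The first inequality of Theorem 4 is also a gap-dependent bound. For $\mathcal N=[-1,1]^T$ and $\lambda=0$, we recover the rate of Kim, Kim and Oh (2025) for non-reactive shifts, with more logarithms. The proofs are in Appendices D and E.

### 5.3 PAC and BAI Properties

Let $N_d(\varepsilon)=\min\{t\le T:\gamma_d(t)\le\varepsilon\}$.

**Theorem 6 (PAC and BAI).** Run `EGE` with $\lambda=0$. For $\varepsilon\in(0,1]$, put $\ell=\lceil\log_2(2/\varepsilon)\rceil$, and suppose that $\tau=8\ell R_\ell N_d(\varepsilon_\ell/\Lambda_\ell)\le T$.

- **(PAC)** With probability at least $1-\delta$, every arm active after round $\tau$ is $\varepsilon$-optimal.
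- **(BAI)** On the same event, if $\varepsilon<\Delta_\star$, only the best arm remains.
- **(Lower bound)** Consider the $d$-armed problem with $d\ge2$. Suppose an algorithm returns an $\varepsilon$-optimal arm after $t\le T$ rounds with probability above $2/3$ on every instance. If $\varepsilon'=C\varepsilon\sqrt{\log(ed)}\le1$, where $C$ is an absolute constant, then $t\gtrsim\min\{T,N_d(\varepsilon')\}/\log(ed)$.

**Discussion of Theorem 6.** The minimax sample complexity is $N_d(\varepsilon)$, up to logarithmic factors in its value and its argument.

### 5.4 Application to Structured Shifts

Let $B\ge1$, and consider three kinds of class.

- The *$\ell_p$ class* is $\{\|\nu\|_p\le B\}+[-1,1]\mathbf 1$.
- The *seasonal class* consists of the sequences $\nu_t=\sum_kc_k\cos(\omega_kt+\phi_k)$ with $\sum_k|c_k|\le B$ and arbitrary frequencies.
- The *displacement class* is $\{\nu:|\sum_{t\in J}\nu_t|\le B\text{ for all intervals }J\}+[-1,1]\mathbf 1$.

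**Corollary 7.** These classes satisfy Assumption 1, and $\Psi_d=\tilde\Theta(\min\{T,\text{rate}\})$ with the following rates.

| Class | $\lambda$ | Rate |
|---|---|---|
| $\ell_p$, $2\le p\le\infty$ | 0 | $\sqrt{dT}+B\sqrt d\,T^{1/2-1/p}$ |
| $\ell_p$, $1\le p\le2$ | 0 | $\sqrt{dT}+(dB^2)^{p/(p+2)}$ |
| displacement | 0 | $\sqrt{dT}+Bd$ |
| seasonal | 0 | $\sqrt{dT}+B\sqrt d$ |
| seasonal | 1 | $\sqrt{dT}+(dB)^{1/3}\sqrt T+(dB^2T)^{1/3}$ |

**Discussion of Corollary 7.** A guarantee based on the size of the shift gives $B\sqrt{dT}$ in each of the first four rows. The last row shows that a seasonal shift with unknown frequencies permits $\sqrt T$ regret under switching costs, whereas a general bounded shift forces $T^{2/3}$ up to logarithms. The proof is in Appendix F.

## 6 High-level Proof Sketch

We construct the envelope by minimizing the information that $\xi+Z$ carries about $\xi$, integrated over all larger noise levels, plus a penalty $\alpha\log\det\Sigma$. The gradient of the information term is an averaged posterior covariance $\bar M$. Optimality gives $\bar M\preceq\alpha\Sigma$, which bounds the information in every subspace.

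Complementary slackness gives *equality* in the directions where $\Sigma$ exceeds the noise floor. There, $\alpha\Sigma^{1/2}$ is the correlation between a standard Gaussian and an averaged posterior mean. By convexity, the shift part of this mean lies in $\mathcal N$. Pisier's theorem then shows that the added Gaussian fits in a logarithmic dilate of $\mathcal N$.

Given the envelope, we choose the best Gaussian design and discard the slots that carry too much information about $\xi$. A posterior median decodes the others. The minimax theorem then removes the need to know the law of the shift.

## 7 Conclusion

For non-reactive shifts in a known symmetric convex class, minimax estimation and regret reduce, up to logarithms, to optimal design under Gaussian noise. The result is information-theoretic: the design comes from a minimax argument, and we do not claim that it is efficiently computable. Three questions remain:

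1. Can the design and decoder be computed in polynomial time?
2. Is $\sqrt{\log n}$ the exact worst-case loss in Theorem 3?
3. What replaces $\gamma$ when the shift reacts to the learner?

## References

- I. Amir, G. Azov, T. Koren, R. Livni. Better best of both worlds bounds for bandits with switching costs. *NeurIPS*, 2022.
- D. Dadush, A. Nikolov, K. Talwar, N. Tomczak-Jaegermann. Balancing vectors in any norm. *FOCS*, 2018.
- O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.
- S. Diggavi, T. Cover. The worst additive noise under a covariance constraint. *IEEE Trans. Inf. Theory*, 2001.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.
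- C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.
- K. Greenewald, A. Tewari, S. Murphy, P. Klasnja. Action centered contextual bandits. *NeurIPS*, 2017.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.
- N. Kallus. Optimal a priori balance in the design of controlled experiments. *JRSS B*, 2018.
- S.-J. Kim. Nearly optimal best arm identification for semiparametric bandits. *AISTATS*, 2026.
- S.-J. Kim, G.-S. Kim, M. Oh. Experimental design for semiparametric bandits. *COLT*, 2025.
- H. Kneser. Sur un théorème fondamental de la théorie des jeux. *C. R. Acad. Sci. Paris*, 1952.
- A. Krishnamurthy, Z. S. Wu, V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.
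- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- V. Madan, M. Singh, U. Tantipongpipat, W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.
- A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.
- D. Palomar, S. Verdú. Gradient of mutual information in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2006.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- D. Spielman, N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 2012.
- C.-F. Wu. On the robustness and efficiency of some randomized designs. *Ann. Statist.*, 1981.
- L. Zierahn, W. Koolen, S. Agrawal, C. Katsimerou, D. van der Hoeven. Best arm identification for bandits with shifting means. arXiv:2610.10488, 2026.

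# Appendix

## A Proof of Theorem 1

**Step 1: Choosing the envelope.** For $H\succ0$, let
$$\phi(H)=\mathrm{MI}(\xi;H^{1/2}\xi+G),\qquad M(H)=\mathbb E\,\mathrm{Cov}(\xi\mid H^{1/2}\xi+G),$$
and define
$$\Phi(H)=\int_0^1\phi(uH)\,\frac{du}u .$$
We have $0\preceq M\preceq\mathrm{Cov}(\xi)$. By Lemma 11 and dominated convergence, $\Phi$ is finite, nonnegative and differentiable, with gradient
$$\bar M=\tfrac12\int_0^1M(uH)\,du .$$

Minimize $\Phi(H)-\alpha\log\det H$ over $0\prec H\preceq\mathbf I$. The objective tends to infinity as $H$ approaches a singular matrix, so a minimizer $H$ exists. Put $\Sigma=H^{-1}$ and $Q=\alpha\Sigma-\bar M$.

Optimality gives $\mathrm{tr}(Q(H'-H))\le0$ for all feasible $H'$. Taking $H'=H-zz^\top$ for small $z$ gives $Q\succeq0$. Taking $H'=\mathbf I$ then gives $Q(\mathbf I-H)=0$. Let $P$ project onto the range of $\mathbf I-H$. It commutes with $H$, and
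$$\bar M\preceq\alpha\Sigma,\qquad\bar MP=\alpha\Sigma P,\qquad\Sigma=\Sigma P+(\mathbf I-P).\tag{1}$$

**Step 2: Information in a subspace.** Let $\xi'=H^{1/2}\xi$ and $Y_u=\sqrt u\,\xi'+G$, so that we may identify $Y_1$ with $H^{1/2}Y$. Let $\Pi$ project onto $H^{1/2}V$, and put $\Pi'=\mathbf I-\Pi$. Observing $P_{V^\perp}Y$ is equivalent to observing $\Pi'Y_1$.

Write $E_u=\xi'-\mathbb E[\xi'\mid Y_u]$. By Lemma 11,
$$\mathrm{MI}(\xi;Y_1)=\tfrac12\int_0^1\mathbb E\|E_u\|^2du,$$
$$\mathrm{MI}(\xi;\Pi'Y_1)=\tfrac12\int_0^1\mathbb E\big\|\Pi'\xi'-\mathbb E[\Pi'\xi'\mid\Pi'Y_u]\big\|^2du\ \ge\ \tfrac12\int_0^1\mathbb E\|\Pi'E_u\|^2du .$$
The inequality holds because conditioning on all of $Y_u$ can only reduce the squared error. By (1), the difference of the two informations is at most
$$\tfrac12\int_0^1\mathbb E\|\Pi E_u\|^2du=\mathrm{tr}(\Pi H^{1/2}\bar MH^{1/2})\le\alpha\dim V .$$

**Step 3: A correlation identity.** Let $\hat\xi_u=\mathbb E[\xi\mid Y_u]$. Since $G=Y_u-\sqrt u\,H^{1/2}\xi$, the tower property gives
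$$\mathbb E[\hat\xi_uG^\top]=\mathbb E[\xi Y_u^\top]-\sqrt u\,\mathbb E[\hat\xi_u\hat\xi_u^\top]H^{1/2}=\sqrt u\,M(uH)H^{1/2}.$$
The measure $du/(2\sqrt u)$ is a probability measure on $(0,1]$. Let $\bar\nu$ and $\bar\eta$ be the averages of $\mathbb E[\nu\mid Y_u]$ and $\mathbb E[\eta\mid Y_u]$ under it. Then
$$\bar MH^{1/2}=A_1+A_2,\qquad A_1=\mathbb E[\bar\nu G^\top],\quad A_2=\mathbb E[\bar\eta G^\top].\tag{2}$$

**Step 4: The envelope fits.** By convexity, $\mathbb E[\bar\nu\mid G]\in\mathcal N$. Apply Lemma 12 to this function of $G$, in the span of $\mathcal N$. It gives $\mathbb E\|A_1G\|_{\mathcal N}^2\le\kappa_n^2$, so $\Gamma=A_1A_1^\top/\kappa_n^2$ belongs to $\mathcal G(\mathcal N)$.

For a unit vector $z$, the inequalities of Bessel and Jensen give $\|A_2^\top z\|^2\le\mathbb E(z^\top\bar\eta)^2\le1$. By (1) and (2), $\alpha\Sigma^{1/2}P=(A_1+A_2)P$. Therefore
$$\Sigma\preceq\mathbf I+\alpha^{-2}(A_1+A_2)(A_1+A_2)^\top\preceq\mathbf I+2\alpha^{-2}(\kappa_n^2\Gamma+\mathbf I)\preceq3(\kappa_n/\alpha)^2(\mathbf I+\Gamma).\qquad\blacksquare$$

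## B Proof of Theorem 2

Set $\alpha=\delta/11$, $\rho=\sqrt3\,\kappa_n\gamma/\alpha$ and $k=\lceil m/2\rceil$. Let $\mathcal P$ be the set of laws of $(\nu,\eta)$ allowed in Theorem 1. In Steps 1 and 2, fix a law in $\mathcal P$ and take its envelope $\Sigma$. By the definition of $\gamma$, some $D\in\mathcal D$ has $v(D,\Sigma)\le\rho$.

**Step 1: Selecting slots.** For $S\subset[m]$, let $V_S$ be the span of the corresponding columns of $D$. Define
$$f(S)=\mathrm{MI}(\xi;Y)-\mathrm{MI}(\xi;P_{V_S^\perp}Y).$$
Then $f\ge0$ and $f([m])\le\alpha m$. Starting from $S=[m]$, delete an index $j$ whenever $f(S)-f(S\setminus\{j\})>2\alpha$. Fewer than $m/2$ deletions occur. The final set has $|S|\ge k$ and satisfies
$$f(S)-f(S\setminus\{j\})\le2\alpha\qquad\text{for all }j\in S.\tag{3}$$

**Step 2: Decoding.** For $j\in S$, let $w_j$ minimize $w^\top\Sigma w$ subject to $D_S^\top w=e_j$. Call the minimum $\sigma_j^2$, so that $0<\sigma_j\le\rho$. Optimality gives $\Sigma w_j\in V_S$. Hence $w_j^\top Z$ is independent of $P_{V_S^\perp}Z$.

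Put $U=P_{V_S^\perp}Y$. Given $(\xi,U)$, the law of $w_j^\top Y$ is then $N(w_j^\top\xi,\sigma_j^2)$. Let $Q_U$ be its law given $U$ alone. Since $V_{S\setminus\{j\}}^\perp=V_S^\perp+\mathbb Rw_j$, inequality (3) reads
$$\mathrm{MI}(\xi;w_j^\top Y\mid U)=\mathbb E\,\mathrm{KL}\big(N(w_j^\top\xi,\sigma_j^2)\,\|\,Q_U\big)\le2\alpha .$$

The law $Q_U$ has a positive density. Let $c_j(U)$ be its median. If $|w_j^\top\xi-c_j(U)|>\sigma_j$, then a half-line of $Q_U$-mass $1/2$ has mass at least $0.84$ under $N(w_j^\top\xi,\sigma_j^2)$. By Pinsker's inequality, the divergence is then at least $2(0.34)^2>1/5$. Markov's inequality gives
$$\mathbb P\big(|w_j^\top\xi-c_j(U)|>\rho\big)\le10\alpha .$$

Use any $k$ columns from $S$, draw $Z\sim N(0,\Sigma)$, and output
$$\hat\vartheta_j(y)=w_j^\top y-c_j\big(P_{V_S^\perp}(y+Z)\big).$$
This decoder is equivariant, and its error is $w_j^\top\xi-c_j(U)$.

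**Step 3: Removing the prior.** Let $\varphi(e)=\min\{1,(|e|/\rho-1)_+\}$. For a pair constructed above, let $h(\xi)$ be the loss $\varphi(\hat\vartheta_j-\vartheta_j)$ averaged over $Z$ and over the $k$ slots. The function $h$ is bounded. It is continuous because $\varphi$ is Lipschitz and the law of $\xi+Z$ is continuous in $\xi$ in total variation.

The set $\mathcal P$ is convex, tight and weakly closed, hence weakly compact. For each of its members, we have found a pair with $\mathbb Eh\le10\alpha$. By Lemma 14, some finite mixture of pairs has $\mathbb Eh\le11\alpha=\delta$ for every member of $\mathcal P$.

Permute the slots uniformly, so that this bound holds for each slot. Finally, $\varphi(e)=1$ for $|e|\ge2\rho$, and $2\rho\le40\kappa_n\gamma/\delta$. $\blacksquare$

## C Proof of Theorem 3 and Two Examples

The upper bound is Theorem 2 with $m=1$ and $\delta=1/4$.

For the lower bound, fix $0<\gamma_0<\gamma(\mathcal D,\mathcal N)$. Some $\Gamma\in\mathcal G(\mathcal N)$ satisfies $a^\top(\mathbf I+\Gamma)^{-1}a\le\gamma_0^{-2}$ for all $a\in\mathcal D$. Draw $\nu\sim N(0,\Gamma/100)$. By Markov's inequality, $\nu\in\mathcal N$ with probability at least $0.99$.

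Compare $\vartheta=0$ with $\vartheta=\gamma_0/50$. By Lemma 16, the divergence is at most $1/50$ for every adaptive procedure. The total variation distance is therefore at most $0.1$. A procedure with accuracy $\varepsilon<\gamma_0/100$ would have two disjoint success events, each of probability at least $0.75\cdot0.99$ under its own hypothesis. These two probabilities can sum to at most $1.1$, a contradiction. $\blacksquare$

**A logarithm is necessary.** Take $\mathcal N=[-n,n]^n$ and $\mathcal D=\{e_1,\dots,e_n\}$. Independent uniform shifts give $e^\star\gtrsim n$. Suppose $v(e_i,\mathbf I+\Gamma)\ge\gamma_0$ for all $i$. Taking $w=e_i-e_j$ shows that the coordinates of $N(0,\mathbf I+\Gamma)$ are pairwise $\gamma_0$-separated in $L^2$. Their expected maximum is $O(n)$, so Sudakov's inequality gives $\gamma_0\lesssim n/\sqrt{\log n}$.

**Linear estimators fail.** Take $\mathcal N=\{\|\nu\|_1\le n\}$, $\mathcal D=\{0,1\}^n$ and $\vartheta=1$. Consider an estimator $w^\top y$, where the assignment $a$ and the weights $w$ are drawn before the data are seen.

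Independent Cauchy shifts of scale $c/\log n$ lie in $\mathcal N$ with probability at least $0.99$ when $c$ is small. If $\|w\|_1\ge1/2$, the error contains an independent Cauchy term of scale at least $c/(2\log n)$. Otherwise, the error is symmetric about $w^\top a-1\le-1/2$. In either case, it has size $\gtrsim1/\log n$ with probability at least $1/2$. Some fixed $\nu\in\mathcal N$ therefore causes such an error with probability at least $0.49$. In contrast, Lemma 10 gives $\gamma\lesssim\sqrt{\log n/n}$.

## D Proofs of the Upper Bounds in Section 5

**Lemma 8.** The value $\gamma_m(t,s)$ is nondecreasing in $m$, nonincreasing in $t$ and $s$, and at least $\sqrt{m/t}$. For integers $k\ge1$,
$$\gamma_{km}(kt,ks)\le\gamma_m(t,s)\ \text{ if }kt\le T,\qquad\mathrm{Cost}_{km}\le k\,\mathrm{Cost}_m .$$
If $\lambda=0$, then $\Psi_m\asymp\max_{t\le T}t\min\{1,\gamma_m(t)\}$.

*Proof.* Monotonicity follows by deleting columns, or by repeating the last row and giving the new rows zero weight. Some column has at most $t/m$ ones, so $\Gamma=0$ gives the lower bound.

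If $\Gamma\in\mathcal G(\mathcal N_{kt})$, each of its $k$ diagonal blocks lies in $\mathcal G(\mathcal N_t)$ by Assumption 1. Use the best design for each block, with weights supported in that block. This proves the first inequality. It implies the second when $kt\le T$. When $kt>T$, use $\varepsilon T\le k\varepsilon t$ instead.

Now let $\lambda=0$. If $\varepsilon<\min\{1,\gamma_m(t)\}$, then $\mathrm{Cost}_m(\varepsilon)\ge\varepsilon t$. Conversely, write $\mathrm{Cost}_m(\varepsilon)=\varepsilon t$. Either $t\ge2$ and $\gamma_m(t-1)>\varepsilon$, or $t=1$ and $\gamma_m(1)\ge1$. $\blacksquare$

**Proof of Theorem 4.**

*Step 1: The good event.* Condition on the history before a phase $\ell$ that is completed. In each block, the effective shift is a window of $\nu$ plus $(x_{a_0}^\top\theta^\star)\mathbf 1$, which lies in $2\mathcal N_{t_\ell}$. Doubling a class at most doubles $\gamma$. By Theorem 2, each slot has error at most $\rho_\ell=320\kappa_T\varepsilon_\ell/\Lambda_\ell$ with probability at least $3/4$.

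By equivariance, the errors depend only on the effective shift, the noise, and the randomness of the design and decoder. They are therefore independent across blocks and independent of the signs $\chi_j$. By Hoeffding's inequality, all median errors $\bar e_{j,\pm}$ have absolute value at most $\rho_\ell$, except with probability $4de^{-R_\ell/8}\le\delta_\ell/2$.

For each active arm,
$$\hat\mu_a-(x_a-x_{a_0})^\top\theta^\star=\sum_jc_j(a)\chi_j(\bar e_{j,+}-\bar e_{j,-}).$$
Condition on the errors and apply Hoeffding's inequality to the signs. Outside a further event of probability $\delta_\ell/2$, all these sums have absolute value at most
$$2\rho_\ell\sqrt{2\log(4K/\delta_\ell)}\le\varepsilon_\ell/2 .$$
Since $\sum_\ell\delta_\ell=\delta$, this holds in all phases with probability at least $1-\delta$. On that event, the best arm survives, and every arm in $\mathcal A_\ell$ has gap at most $4\varepsilon_\ell$.

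*Step 2: Summing the cost.* Each block has at most $s_\ell$ runs. A phase that reaches line 4 therefore costs at most
$$R_\ell(4\varepsilon_\ell t_\ell+\lambda s_\ell)\le4R_\ell\Lambda_\ell\,\mathrm{Cost}_{8d}(\varepsilon_\ell/\Lambda_\ell).$$
If no pair attains the cost, then $\mathrm{Cost}_{8d}(\varepsilon_\ell/\Lambda_\ell)=\varepsilon_\ell T/\Lambda_\ell$. The remaining regret is at most $4\varepsilon_\ell T$, which obeys the same bound. A final switch costs no more than the bound for the preceding phase.

Since $\gamma_{8d}\ge T^{-1/2}$, the algorithm stops in line 1 by phase $\lceil\log_2T\rceil$. After phase $\lceil\log_2(4/\Delta_\star)\rceil$, only the best arm remains. Summing and applying Lemma 8 proves the theorem.

The bound on switching costs holds on every outcome, and $\Psi_d\ge1$. Hence $\delta=1/T$ also gives the minimax bound in expectation. $\blacksquare$

**Proof of the PAC and BAI parts of Theorem 6.** By Lemma 8, each of the first $\ell$ phases has a feasible pair and takes at most $8R_\ell N_d(\varepsilon_\ell/\Lambda_\ell)$ rounds. Afterwards, every active arm has gap at most $2\varepsilon_\ell\le\varepsilon$. $\blacksquare$

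## E Proofs of the Lower Bounds in Section 5

Let $m=\max\{1,\lfloor d/(6400\log(200d))\rfloor\}$, so that $d/m\lesssim\log(ed)$. A structured shift may leave a few directions almost noiseless. To prevent the learner from exploiting them, we hide the best arm in a small Gaussian background.

**Lemma 9.** Suppose $0<\varepsilon\le1$ and $\gamma_m(t,s)>\varepsilon$. Put $\Delta=\varepsilon\sqrt{m/d}/100$. Consider a $d$-armed policy with at most $s$ runs in its first $t$ rounds. Let $F_1,\dots,F_d$ be disjoint events determined by those rounds and the policy's seed. There is an instance in which some arm $i$ beats every other arm by at least $\Delta/2$ and $\mathbb P(F_i)\le2/3$.

*Proof.* Choose $\Gamma\in\mathcal G(\mathcal N_t)$ with $v(D,\mathbf I+\Gamma)>\varepsilon$ for all $D\in\mathcal D_m(t,s)$. Draw the first $t$ shifts from $N(0,\Gamma/100)$. Let $X\in\{0,1\}^{t\times d}$ record the actions, and put
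$$J=X^\top(\mathbf I+\Gamma/100)^{-1}X,\qquad b=\frac{100d}{m\varepsilon^2}.$$

The matrix $J$ always has fewer than $4m$ eigenvalues at least $b$. Otherwise, $J\succeq bP$ for a projection $P$ of rank $4m$. Lemma 13 would give $m$ indices $S$ with $J_{SS}\succeq100\varepsilon^{-2}\mathbf I$. Then $X_S\in\mathcal D_m(t,s)$ would have $v(X_S,\mathbf I+\Gamma)\le\varepsilon$, a contradiction.

Let $\mathbb P_0$ use $\theta^\star=\sigma G$, and let $\mathbb P_i$ use $\theta^\star=\sigma G+\Delta e_i$.

If $d\ge6400\log(200d)$, take $\sigma^2=\Delta^2/(32\log(200d))$. By Lemma 16,
$$\frac1d\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac{\Delta^2}{2d}\,\mathbb E_0\,\mathrm{tr}\big(J(\mathbf I+\sigma^2J)^{-1}\big)\le\frac{\Delta^2}2\Big(\frac{4m}{d\sigma^2}+b\Big)\le\frac1{50}.$$
Otherwise $m=1$, and we take $\sigma=0$. Each $J_{ii}$ is then at most $100/\varepsilon^2\le b$, so the average divergence is again at most $1/50$.

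Pinsker's inequality gives $d^{-1}\sum_i\mathbb P_i(F_i)\le1/2+0.1$. Choose $i$ with $\mathbb P_i(F_i)\le0.6$. With probability at least $0.98$, the shift lies in $\mathcal N_t$ and $\|\sigma G\|_\infty\le\Delta/4$. Some such realization has $\mathbb P(F_i)\le0.6/0.98<2/3$. Extend its shift to a member of $\mathcal N$. $\blacksquare$

**Proof of Theorem 5.** Fix $\varepsilon\in(0,1]$ and write $C_\varepsilon=\mathrm{Cost}_m(\varepsilon)$.

First suppose $C_\varepsilon\le2\max\{\varepsilon,\lambda\}$. Take $\nu=0$ and $\theta^\star=\varepsilon e_i$, where $i$ is the least likely first arm. With probability at least $1/2$, the first arm is wrong. The regret is then at least $\max\{\varepsilon,\min\{\lambda,\varepsilon T\}\}\ge C_\varepsilon/2$.

Otherwise, let $t$ be the largest integer with $\varepsilon t<C_\varepsilon/2$. Let $s$ be the largest integer at most $t$ with $\lambda s<C_\varepsilon/2$. Both are positive, and $\varepsilon t\ge C_\varepsilon/4$. If $s<t$, then also $\lambda s\ge C_\varepsilon/4$. The definition of the cost gives $\gamma_m(t,s)>\varepsilon$.

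Modify the policy so that it never leaves its $s$-th run. Apply Lemma 9, with $F_i$ the event that the modified policy plays $i$ in more than half of the first $t$ rounds. With probability at least $1/3$, one of the following holds:

- The original policy differs from the modified one within $t$ rounds, and pays $\lambda s\ge C_\varepsilon/4$.
- The two policies agree, and the regret is at least $t\Delta/4\gtrsim C_\varepsilon\sqrt{m/d}$.

Finally, choose $\varepsilon$ with $C_\varepsilon\ge\Psi_m/2$ and use $\Psi_d\le\lceil d/m\rceil\Psi_m$. $\blacksquare$

**Proof of the lower bound in Theorem 6.** Choose $C$ so that $\varepsilon'\sqrt{m/d}/200>\varepsilon$. If $\gamma_m(t)>\varepsilon'$, Lemma 9 with $F_i=\{\text{the output is }i\}$ contradicts the guarantee. Thus $\gamma_m(t)\le\varepsilon'$, and Lemma 8 gives $\min\{T,N_d(\varepsilon')\}\le\lceil d/m\rceil t$. $\blacksquare$

## F Proof of Corollary 7

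Assumption 1 is immediate for all three kinds of class. Define the Gaussian width
$$W_t=\big(\mathbb E\sup_{\nu\in\mathcal N_t}\langle G,\nu\rangle^2\big)^{1/2}.$$

**Lemma 10.** For any class and $64m\le s\le t$,
$$\gamma_m(t,s)^2\lesssim\frac m{st}\Big(s+W_t+\frac{W_t^2}t\Big).$$
In particular, $\gamma_m(t)\lesssim\sqrt{m/t}\,(1+W_t/t)$.

*Proof.* For $\Gamma\in\mathcal G(\mathcal N_t)$, Cauchy–Schwarz gives $\mathrm{tr}\,\Gamma^{1/2}=\mathbb E\langle G,\Gamma^{1/2}G\rangle\le W_t$.

Fix an integer $k\in[s/4,t/2]$, and take $k$ disjoint windows of length $2h$, where $h=\lfloor t/(2k)\rfloor$. Let $U$ have one column per window, equal to $\pm(2h)^{-1/2}$ on its two halves and zero elsewhere. The columns are orthonormal, so $\Gamma'=U^\top\Gamma U$ satisfies $\mathrm{tr}\,\Gamma'^{1/2}\le W_t$. At least half the eigenvalues of $\Gamma'$ are therefore at most $4W_t^2/k^2$.

By Lemma 13, there is a set $S$ of $\lfloor k/8\rfloor$ windows with
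$$[(\mathbf I+\Gamma')^{-1}]_{SS}\succeq\frac{\mathbf I}{8(1+4W_t^2/k^2)}.$$
Let $q=\lfloor s/(64m)\rfloor$. Take $2qm$ of these windows and pair their midpoints consecutively. Give each slot $q$ of the resulting intervals. This design $D$ has at most $s$ runs.

The columns of $U^\top D$ have disjoint supports in $S$ and squared norm $qh$. Generalized least squares on $U^\top y$ therefore gives
$$v(D,\mathbf I+\Gamma)^2\lesssim\frac m{st}\Big(k+\frac{W_t^2}k\Big).$$
Choose the permitted $k$ nearest to $W_t$. $\blacksquare$

If $\sigma^2\mathbf I\in\mathcal G(\mathcal N_t)$, a column with at most $t/d$ ones shows that
$$\gamma_d(t)\ge\sqrt{(1+\sigma^2)d/t}.\tag{4}$$

**The $\ell_p$ classes.** Here $W_t\lesssim Bt^{1-1/p}\sqrt{\log(et)}+\sqrt t$. Also, (4) applies with $\sigma\asymp Bt^{-1/p}/\sqrt{\log(et)}$. Thus
$$\Psi_d=\tilde\Theta\Big(\max_{t\le T}\min\big\{t,\ \sqrt{dt}+B\sqrt d\,t^{1/2-1/p}\big\}\Big),$$
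which gives the first two rows.

**The displacement class.** For the upper bound, use $d+1$ consecutive blocks of equal length, and compare each slot's average with the anchor's average. This gives $\gamma_d(t)\lesssim\sqrt{d/t}+Bd/t$ for $t>d$.

For the lower bound, let $t'\in[t,2t)$ be a power of two. Attach an independent standard Gaussian $g_J$ to each dyadic interval $J\subset[t']$. Put
$$S_u=\rho\sum_{J\ni u}g_J,\qquad S_0=0,\qquad Z_u=S_u-S_{u-1}\quad(u\le t),$$
and write $Z=Ag$. The $L^2$ norm of $\max_u|S_u|$ is $O(\rho\log(et))$. Hence $Z$ fits for $\rho=cB/\log(et)$.

Each interval $[u,t']$ is a disjoint union of $O(\log(et))$ dyadic intervals. So $e_u=Az$ for some $z$ with $\|z\|\lesssim\sqrt{\log(et)}/\rho$. A column with at most $t/d$ ones therefore equals $Az$ with $\|z\|\lesssim t\sqrt{\log(et)}/(d\rho)$. Any $w$ with $w^\top Az=1$ has $\|A^\top w\|\ge1/\|z\|$. Thus $\gamma_d(t)=\tilde\Omega(Bd/t)$. Together with (4), this gives the third row.

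**The seasonal class.** A union bound over a grid of frequencies gives $W_t\lesssim B\sqrt{t\log(et)}$. We show that Lemma 10 is tight up to logarithms.

Use the Haar basis on $[t']$. Its level $k\in\{1,2,4,\dots,t'/2\}$ has $k$ vectors, and we add the constant vector to level 1. Give level $k$ independent Gaussian coefficients of standard deviation $\rho/k$.

Fourier inversion gives $B\|z\|_{\mathcal N_t}\le t'^{-1}\sum_\omega|\hat z(\omega)|$, where the left side refers to the restriction of $z$ to $[t]$. For a level-$k$ Haar vector, the right side is $O(\sqrt{k/t}\,\log(et))$ by the $\ell_1$ bound for the Dirichlet kernel. Translates have the same Fourier magnitudes. Hence each level contributes $O(\rho\log(et)/\sqrt t)$ in $L^2$, and the process fits for $\rho=cB\sqrt t/\log^2(et)$.

If $s<d$, some column is zero and $\gamma_d(t,s)=\infty$. Otherwise, some column changes value at most $2s/d$ times. Extend it to $[t']$ by repeating its last value. Each change creates at most one nonzero coefficient per level, so its squared norm at level $k$ is $O(st/(dk))$. Its information is therefore at most a constant times
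$$\frac{st}d\sum_k\frac1{k+\rho^2/k}\ \lesssim\ \frac{st\log(et)}{d(\rho+\rho^2/t)}.$$
Combining this with (4) and Lemma 10 gives
$$\gamma_d(t,s)^2=\tilde\Theta\Big(\frac dt+\frac{dB}{s\sqrt t}+\frac{dB^2}{st}\Big).$$
The lower bound holds for all $s\le t$, and the upper bound holds for $64d\le s\le t$.

Taking $s=t$ gives the fourth row. For $\lambda=1$, a pair of cost $c$ has $s\le c$ and $t\le c/\varepsilon$, and choosing $s\asymp\varepsilon t$ meets both limits up to constants. Hence
$$\mathrm{Cost}_d(\varepsilon)=\tilde\Theta\Big(\min\Big\{\varepsilon T,\ \frac{d+(dB)^{2/3}}\varepsilon+B\sqrt{d/\varepsilon}\Big\}\Big).$$
Maximizing over $\varepsilon\le1$ gives the last row. $\blacksquare$

## G Technical Lemmas

**Lemma 11 (Guo et al., 2005; Palomar and Verdú, 2006).** Let $\xi$ have finite second moments, and define $\phi$ and $M$ as in Appendix A. Then $\phi$ is differentiable on the positive definite cone, with
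$$\nabla\phi(H)=\tfrac12M(H),\qquad\phi(H)=\tfrac12\int_0^1\mathrm{tr}(HM(uH))\,du .$$

**Lemma 12 (K-convexity; Pisier, 1989, Chapter 2).** There is an absolute constant $C_0\ge1$ with the following property. For every normed space of dimension at most $n$ and every square-integrable $f$ with values in it,
$$\mathbb E\Big\|\sum_iG_i\,\mathbb E[f(G)G_i]\Big\|^2\le\big(C_0\log(en)\big)^2\,\mathbb E\|f(G)\|^2 .$$

**Lemma 13 (Restricted invertibility; Spielman and Srivastava, 2012, with parameter $1/2$).** If $P$ is an orthogonal projection of rank $r$ on $\mathbb R^n$, then some $S\subset[n]$ with $|S|=\lfloor r/4\rfloor$ satisfies $P_{SS}\succeq\frac r{4n}\mathbf I$.

**Lemma 14 (Minimax; Kneser, 1952).** Let $\mathcal P$ be compact and convex, and let $\mathcal S$ be convex. If $f:\mathcal P\times\mathcal S\to\mathbb R$ is affine in each argument and continuous in the first, then $\inf_{\mathcal S}\max_{\mathcal P}f=\max_{\mathcal P}\inf_{\mathcal S}f$.

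**Lemma 15 (Spanner).** Every nonempty finite set in $\mathbb R^d$ contains points $z_1,\dots,z_{2d}$, with repetition allowed, such that each of its points equals $\sum_jc_jz_j$ for some $\|c\|_2\le1$.

*Proof.* We use the standard exchange argument for D-optimal designs (see Madan et al., 2019). Work in the span, of dimension $r\le d$, and maximize the determinant of $A=\sum_jz_jz_j^\top$. Fix a point $z$ and put $h=z^\top A^{-1}z$. Replacing $z_j$ by $z$ multiplies the determinant by
$$(1-z_j^\top A^{-1}z_j)(1+h)+(z_j^\top A^{-1}z)^2\le1 .$$
Summing over $j$ gives $(2d-r)(1+h)+h\le2d$, so $h\le1$. Take $c_j=z_j^\top A^{-1}z$, for which $\|c\|_2^2=h$. $\blacksquare$

**Lemma 16 (Adaptive Gaussian experiments).** Let $y=X\theta+\zeta$, where $\zeta\sim N(0,\Sigma_0)$ with $\Sigma_0\succ0$, and each row of $X$ is chosen from earlier observations and a random seed. Let $\mathbb P_h$ be the law of the seed and observations when $\theta\sim N(h,\sigma^2\mathbf I)$ independently, with $\sigma\ge0$. With $J=X^\top\Sigma_0^{-1}X$,
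$$\mathrm{KL}(\mathbb P_0\|\mathbb P_h)=\tfrac12\,\mathbb E_0\big[h^\top J(\mathbf I+\sigma^2J)^{-1}h\big].$$

*Proof.* Fix the seed. After integrating out $\theta$, the density of $y$ is the $N(Xh,\Sigma_0+\sigma^2XX^\top)$ density evaluated at $X=X(y)$. Write this covariance as $LL^\top$ with $L$ lower triangular. Row $u$ of $L^{-1}$ depends only on the first $u$ rows of $X$.

Under $\mathbb P_0$ and $\mathbb P_h$, the conditional laws of $y_u$ given the past are therefore Gaussian with equal variances. Their standardized means differ by $(L^{-1}Xh)_u$. The chain rule gives divergence $\frac12\mathbb E_0\|L^{-1}Xh\|^2$, and the Woodbury identity gives the stated form. $\blacksquare$
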